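\documentclass[a4paper,11pt]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Single-Peakedness as a Shield: Cups with Fixed Tie-Breaking Are NP-Hard for One Voter to Manipulate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Restricting an electorate to single-peaked preferences usually makes manipulation easier. Menon and Larson found an exception, which needs a weighted coalition and top-truncated ballots. We ask whether single-peakedness can create a computational barrier against one unweighted voter, and we show that it can. The cup rule with a fixed tie-breaking order is manipulable in polynomial time in general. When all votes must be complete and single-peaked on a given axis, its manipulation is NP-complete, even with one sincere voter and one manipulator. This holds for every polynomial-time constructible family of bracket shapes, including balanced cups and the parliamentary amendment procedure. Without a tie-breaking order, the same increase in complexity occurs for weighted coalitions that want to place one of three candidates in the Smith set. These results refute, in its original setting of complete votes, a conjecture of Faliszewski, Hemaspaandra, Hemaspaandra, and Rothe. For one voter who wants to make a candidate a Schulze winner, we also show that single-peakedness and truncation together give NP-completeness, although the problem is in P under either alone.
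\end{abstract}

\section{Introduction}
Committees, parliaments, and multiagent systems make many of their decisions by voting, and their members can often gain by voting insincerely. Bartholdi, Tovey, and Trick~\cite{btt} proposed computational hardness as a defence against such manipulation. An influential objection is that real electorates are structured. In particular, many NP-hard manipulation and bribery problems fall into P when preferences are single-peaked~\cite{shield,brandt}.

Single-peakedness also constrains the manipulators, who in the standard model~\cite{walsh07} must respect the axis themselves. In principle it could therefore make their task harder. Faliszewski et al.~\cite{shield} showed this for an artificial system, and conjectured that it does not happen for ``any existing, natural voting system''. Menon and Larson~\cite{ml} found that it does happen for eliminate(veto) if ballots may be top-truncated, while noting that the conjecture was about complete votes. Fitzsimmons and Hemaspaandra~\cite{fh} then showed that this example disappears under the standard definition of single-peakedness.

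Every hardness result in~\cite{ml} rests on dividing a coalition according to its weights. Such a shield is gone once the weights are small, and it does nothing against an individual. This suggests the following question. \emph{Can the requirement to vote single-peakedly make it hard for one unweighted voter to fill in her ballot, under a rule that she could otherwise manipulate easily?}

We answer this question affirmatively. Our results are as follows.
\begin{enumerate}
\item With complete votes and in the non-unique winner model, weighted manipulation of the cup rule and of the Smith rule rises from P in general to NP-complete in single-peaked electorates, already for three candidates (Theorem~\ref{three}). So the conjecture fails in its original setting, even for an anonymous and neutral rule.
\item Our main result removes both the weights and the coalition. If tied matches are decided by a priority order, manipulating the cup rule with complete single-peaked votes is NP-complete for one manipulator facing one sincere voter. This holds for every polynomial-time constructible family of bracket shapes (Theorem~\ref{main}). With one maverick in the electorate, no ties are needed (Theorem~\ref{maverick}).
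\item In single-peaked electorates, allowing top-truncated votes raises manipulation by one unweighted voter from P to NP-complete for the cup rule without a priority order (Theorem~\ref{cuptrunc}) and for Schulze's rule in the non-unique winner model (Theorem~\ref{schulze}). Both problems are in P for unrestricted top-truncated votes.
\item With complete single-peaked votes, a priority order makes weighted manipulation NP-complete for some bracket if the order is not itself single-peaked. Otherwise the problem is in P (Theorem~\ref{dichotomy}).
\end{enumerate}

Table~\ref{summary} collects the results for the cup rule. Ties are unavoidable in its second row: a complete single-peaked electorate of odd total weight has a Condorcet winner~\cite{black}, who wins every cup.

\begin{table}[t]
\centering
\caption{Manipulation of the cup rule. Unless qualified, P holds even for weighted coalitions, and NP-completeness (NP-c) holds even for one manipulator in an unweighted election. The first row is essentially due to~\cite{csl}.}
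\label{summary}
\small
\begin{tabular}{l|c|c|c}
Votes & Unique & Non-unique & Priority\\ \hline
unrestricted & P & P & P\\
single-peaked, complete & P & unweighted P, weighted NP-c & NP-c\\
one maverick, complete & NP-c & NP-c & NP-c\\
single-peaked, top-truncated & NP-c & NP-c & NP-c
\end{tabular}
\end{table}

\subsubsection{Related Work}
The first relevant line of research concerns manipulation in structured electorates. Walsh~\cite{walsh07} showed that weighted manipulation of STV stays hard under single-peakedness, and weighted manipulation of scoring rules was classified in~\cite{shield,brandt}. Faliszewski et al.~\cite{nearly} showed that one maverick can restore hardness for weighted coalitions. In these cases the problem is already hard in general. Without weights, Yang and Guo~\cite{yg} gave polynomial-time algorithms for Borda with one or two manipulators in single-peaked electorates. We know of no earlier NP-hardness result for one unweighted manipulator under a standard rule in such electorates.

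The second line concerns the rules that we study. For unrestricted votes, weighted manipulation is in P for the cup rule~\cite{csl}, with a faster algorithm for the amendment procedure~\cite{bcnw}, and for Schulze's rule~\cite{gknw,mk}. Walsh~\cite{walsh08} showed that weighted three-candidate cups become hard to manipulate if only parts of the votes may be changed, and Theorem~\ref{three} is similar in spirit. Tie-breaking is known to affect the complexity of manipulation~\cite{btt,oeh}. Closest to our main reduction is that of Mattei et al.~\cite{mnw}, who showed that controlling a cup by breaking ties is NP-complete if candidates may occupy several leaves, and is in P otherwise. In our brackets every candidate occupies one leaf, and it is single-peakedness that links different matches. Using a majority cycle to compute inside a voting tree is an idea found in Iglesias et al.~\cite{iil}.

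\section{Preliminaries}
\subsection{Elections, Voting Rules, and Preferences}
\subsubsection{Elections}
An election has a set $C$ of $m$ candidates and a collection $V$ of votes with positive integer weights. A \emph{complete} vote ranks all of $C$. A \emph{top-truncated} vote ranks a non-empty subset of $C$, possibly all of it, and leaves the other candidates tied at the bottom. We write votes as lists, best candidate first.

The \emph{margin} $D_V(x,y)$ is the weight of the votes with $x\succ y$ minus the weight of those with $y\succ x$. We say that $x$ \emph{beats} $y$ if $D_V(x,y)>0$, and \emph{weakly beats} $y$ if $D_V(x,y)\ge0$. A (weak) Condorcet winner (weakly) beats every other candidate.

\subsubsection{Voting Rules}
We consider three rules.
\begin{enumerate}
\item \textbf{Cup:} A \emph{shape} is a rooted tree in which every internal node has two children. A \emph{bracket} is a shape whose leaves are labelled bijectively by $C$. A \emph{run} labels each internal node by one of its children's labels, chosen so that it weakly beats the other. The chosen candidate \emph{eliminates} the other in that \emph{match}, and the label of the root wins the run.

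The \emph{amendment procedure} is the case in which every internal node has a leaf child. It is described by an \emph{agenda}, a list of candidates in which the first is the initial incumbent and each later one challenges the current incumbent.
\item \textbf{Smith:} The winners form the smallest non-empty set whose members beat all non-members. Equivalently, $x$ wins if every candidate can be reached from $x$ by a path on which each candidate weakly beats the next.
\item \textbf{Schulze}~\cite{schulze}\textbf{:} The strength of a path of candidates is the least margin of one of its members over the next. Let $P(x,y)$ be the greatest strength of a path from $x$ to $y$. Then $x$ wins if $P(x,y)\ge P(y,x)$ for all $y\ne x$.
\end{enumerate}

For the cup rule we treat ties in three ways. In the \emph{non-unique winner model} a candidate has to win some run, and in the \emph{unique winner model} it has to win every run. In the \emph{priority model} a linear order $\tau$ on $C$ is given, and each tied match goes to the candidate ranked higher in $\tau$. Up to renaming the candidates, this is lexicographic tie-breaking. For Smith and Schulze we always use the non-unique winner model, in which a candidate has to be one of the winners.

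A \emph{polynomial-time constructible family of shapes} contains one shape with $m$ leaves for every $m$, computable in time polynomial in $m$.

\subsubsection{Single-Peaked Preferences}
An \emph{axis} $L$ is a linear order on $C$, and $x<y$ means that $x$ is to the left of $y$. A complete vote is \emph{single-peaked} if, whenever $x<y<z$, it does not rank $y$ below both $x$ and $z$. Equivalently, each of its prefixes is an interval of $L$. Its first candidate is its \emph{peak}. A \emph{valley} of a linear order is a candidate that has two neighbours on the axis and is ranked below both. An order is single-peaked exactly when it has no valley.

As in~\cite{ml}, a top-truncated vote is single-peaked if it is a prefix of a complete single-peaked vote. In a \emph{$k$-maverick} electorate~\cite{nearly}, at most $k$ votes are not single-peaked. This bound includes the votes of any manipulators.

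We often use the following property of a complete single-peaked vote. If $x<y$, $x'<y'$, $x\le x'$, and $y\le y'$, then
\begin{equation}\label{mono}
x\succ y\quad\Longrightarrow\quad x'\succ y'.
\end{equation}
Indeed, $x\succ y$ gives $y\succeq y'$, hence $x\succ y'$, and $x'$ equals $x$ or lies between $x$ and $y'$.

We also need the median argument of Black~\cite{black}. In a complete single-peaked electorate, let $c$ be the leftmost candidate for which the set $\Lambda$ of voters with peak at most $c$ has at least half of the total weight. If $\Lambda$ has more than half, then $c$ is a Condorcet winner. If it has exactly half, we call the electorate \emph{split}. In that case $c$ and its right neighbour are both weak Condorcet winners.

\subsection{Manipulative Actions}
\begin{definition}[CWCM~\cite{csl}]
An instance of Constructive Coalitional Weighted Manipulation consists of candidates $C$, weighted votes $S$, the weights of a set $T$ of manipulators, and a candidate $p$. The question is whether the manipulators can vote so that $p$ wins the election with votes $S\cup T$.
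\end{definition}

CUCM is the special case in which all weights are $1$. \emph{Single-voter manipulation} is CUCM with $|T|=1$. For the cup rule, the input includes the bracket and, in the priority model, the order $\tau$. For single-peaked electorates the input includes the axis, and the manipulators must respect it~\cite{walsh07}.

All these problems are in NP. For the cup rule this follows because the set of candidates that win some run can be computed from the leaves upwards.

\subsection{Computational Complexity}
We reduce from two NP-complete problems~\cite{gj}.

\begin{definition}[Partition]
Given positive integers $k_1,\dots,k_t$ with sum $2K$, decide whether some of them sum to $K$.
\end{definition}

\begin{definition}[3-SAT]
Given a CNF formula $\varphi$ with variables $v_1,\dots,v_n$ and $r$ clauses of three literals each, decide whether $\varphi$ is satisfiable.
\end{definition}

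Our reductions from 3-SAT share an encoding of truth assignments. For each occurrence $o$ of a literal in $\varphi$, create two candidates $a_o$ and $b_o$. Place the set $A$ of all $a_o$ to the left of $p$, and the set $B$ of all $b_o$ to the right of $p$. Moving away from $p$ on either side, the occurrences of $v_1$ come first, then those of $v_2$, and so on. Within one variable, the negative occurrences are nearer to $p$ in $A$, and the positive occurrences are nearer to $p$ in $B$.

Let $(t_o,f_o)=(a_o,b_o)$ if $o$ is positive, and $(t_o,f_o)=(b_o,a_o)$ if $o$ is negative. A vote \emph{supports} $o$ if it has $t_o\succ f_o$.

\begin{lemma}\label{assign}
\begin{enumerate}
\item If a complete or top-truncated single-peaked vote supports an occurrence in every clause, then $\varphi$ is satisfiable.
\item For every truth assignment there is an ordering of $A\cup B$ that lists each of $A$ and $B$ moving away from $p$, and supports exactly the occurrences of true literals.
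\end{enumerate}
\end{lemma}

\begin{proof}
For the first part we may assume that the vote is complete, since completing it preserves strict preferences. Let $o$ be a positive and $o'$ a negative occurrence of the same variable. Then $a_o<a_{o'}<b_o<b_{o'}$. By~\eqref{mono}, $a_o\succ b_o$ implies $a_{o'}\succ b_{o'}$, so $o$ and $o'$ are not both supported. Hence all supported literals can be made true together.

For the second part, go through the variables in order. For a true variable list its members of $A$ and then its members of $B$. For a false variable list its members of $B$ first.\qed
\end{proof}

\section{Manipulation with Complete Votes}
We begin with the unrestricted case. For the cup rule, the next result is the algorithm of Conitzer et al.~\cite{csl}. We include the proof to cover ties and truncation.

\begin{proposition}\label{general}
For unrestricted complete or top-truncated votes, CWCM is in P for the Smith rule, and for the cup rule in all three models.
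\end{proposition}

\begin{proof}
Let $W$ be the manipulators' total weight. We may assume $W>0$. For the cup rule, call $(x,y)$ \emph{attainable} if $D_S(x,y)+W>0$, or if $D_S(x,y)+W=0$ and a tie suffices for $x$. A tie always suffices in the non-unique winner model, never in the unique winner model, and when $x\succ_\tau y$ in the priority model.

By dynamic programming from the leaves, we can decide whether the matches can be given winners so that $p$ wins the root and every (winner, loser) pair is attainable. If they can, these pairs form a tree directed away from $p$. The manipulators then succeed by all casting a complete vote that agrees with this tree.

Conversely, a run won by $p$ after a successful manipulation gives such a choice of winners. In the unique winner model, take a run in which every tied match between $x$ and $y$ goes to a candidate $x$ with $D_S(x,y)\ge0$.

For the Smith rule, test whether $p$ reaches all candidates along pairs $(x,y)$ with $D_S(x,y)+W\ge0$. This is necessary. It is also sufficient, since the manipulators can agree with a spanning tree of such pairs directed away from $p$.\qed
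\end{proof}

\subsection{Single-Peaked Electorates}
The proof above uses the fact that any tree of comparisons extends to a vote. This fails for single-peaked votes, already with three candidates.

\begin{theorem}\label{three}
In single-peaked electorates with \textbf{complete votes}, in the non-unique winner model, CWCM is NP-complete for the 3-candidate cup rule and for the 3-candidate Smith rule.
\end{theorem}

\begin{proof}
We reduce from Partition. The axis is $p<a<b$. In the cup, $a$ meets $b$ and the winner meets $p$. Let $S$ consist of the votes $(a,p,b)$ and $(b,a,p)$, each of weight $2K$. The manipulators have weights $k_1,\dots,k_t$.

Since $D_S(a,p)=4K$, candidate $a$ beats $p$ however the manipulators vote. Under both rules, therefore, $p$ wins exactly when $b$ weakly beats $a$ and $p$ weakly beats $b$. We have $D_S(b,a)=D_S(p,b)=0$. So $p$ wins exactly when manipulators of total weight at least $K$ have $b\succ a$, and manipulators of total weight at least $K$ have $p\succ b$.

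If there is a partition, one half votes $(b,a,p)$ and the other votes $(p,a,b)$. Conversely, no single-peaked vote has $p\succ b\succ a$. The two groups are thus disjoint, and each has weight exactly $K$.\qed
\end{proof}

We now turn to the main result.

\begin{theorem}\label{main}
Fix any polynomial-time constructible family of shapes. In single-peaked electorates with \textbf{complete votes}, in the priority model, single-voter manipulation of the cup rule on brackets of these shapes is NP-complete. This holds even if there is one non-manipulator, who ranks the candidates from left to right, and $\tau$ has exactly one valley.
\end{theorem}

\begin{proof}
We reduce from 3-SAT. Three groups of candidates $X$, $Y$, and $Z$ will eliminate one another cyclically. This lets an agenda act as a four-state machine that checks whether the manipulator supports an occurrence in every clause. The cycle exists only if the manipulator cooperates, so the last matches are arranged to make $p$ lose unless she does.

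\medskip\noindent\textbf{The axis and the priority order.}
The candidates are divided into classes, arranged on the axis as
\[
X_3<X_2<X_1<A<p<Y<Z_1<Z_2<Z_3<E .
\]
Write $X=X_1\cup X_2\cup X_3$ and $Z=Z_1\cup Z_2\cup Z_3$. The sets $A$ and $B$ are ordered as for Lemma~\ref{assign}. The class $Z_1$ begins with a candidate $q$, followed by $B$ and then by its other members. The rightmost members of $X_1$ and $Z_3$ are called $x^*$ and $z^*$. The members of $E$ are \emph{dummies}. The priority order is
\[
\tau:\quad Z_3\succ X_3\succ Z_2\succ X_2\succ Z_1\succ X_1\succ A\succ p\succ Y\succ E,
\]
where each $Z_h$ is ranked from right to left and every other class from left to right. The only valley of $\tau$ is the rightmost member of $Y$.

The non-manipulator ranks the candidates from left to right. If $\mu$ is the manipulator's vote, then for $u<v$,
\begin{equation}\label{match}
v\text{ eliminates }u\quad\Longleftrightarrow\quad v\succ_\mu u\ \text{ and }\ v\succ_\tau u .
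\end{equation}
In particular, whatever $\mu$ is, every non-dummy eliminates every dummy, and every member of $X$ eliminates every member of $A\cup\{p\}\cup Y$.

\medskip\noindent\textbf{The agendas.}
Below, every use of a symbol $y$, $x_h$, or $z_h$ creates a new member of $Y$, $X_h$, or $Z_h$, respectively. Juxtaposition denotes concatenation, read from left to right. For $h\in\{1,2,3\}$, for each occurrence $o$, and for each clause $j$ with occurrences $o_1,o_2,o_3$, define
\begin{align*}
F_h&=(y,z_h,x_h),\\
Q_o&=(y,a_o,b_o,x_1),\\
G_o&=\begin{cases}
Q_o\,F_2\,F_2&\text{if $o$ is positive,}\\
Q_o\,F_1\,F_2\,F_2&\text{if $o$ is negative,}
\end{cases}\\
H_j&=G_{o_1}\,G_{o_2}\,G_{o_3}\,F_2\,F_3\,F_3\,(y),\\
J&=F_3\,(y,z^*,x^*,p,q).
\end{align*}
The non-dummies are the entries of $H_1,\dots,H_r,J$, and each occurs once. Each $H_j$ has at most $\ell=49$ entries, and $J$ has $8$.

\medskip\noindent\textbf{The bracket.}
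Put $M=\ell r^2 2^\ell$, and take the shape with $2^8M$ leaves from the family. Walk eight steps down from the root, each time to a child with at least half of the current leaves. Place one entry of $J$ in each of the eight subtrees left aside, with later entries nearer the root. The walk ends at a subtree $U$ with at least $M$ leaves.

We claim that $U$ has height at least $\ell r$, or has at least $r$ nodes of height exactly $\ell$. Suppose not. Every node of height at least $\ell$ lies on the path from the root of $U$ to a node of height exactly $\ell$. So there are fewer than $\ell r^2$ nodes of height at least $\ell$, and the root of $U$ is one of them. Removing them leaves fewer than $2\ell r^2$ subtrees, each with at most $2^{\ell-1}$ leaves. This gives fewer than $M$ leaves, a contradiction.

An agenda with at most $d$ entries can be placed in any subtree of height at least $d$. Put its first entry at a deepest leaf. Put the later entries, one each and in order, in the subtrees that hang off the path from this leaf upwards. If $U$ has height at least $\ell r$, place the agenda $H_1\cdots H_r$ in $U$ in this way. Otherwise place $H_1,\dots,H_r$ in $r$ different subtrees of height $\ell$, which are necessarily disjoint.

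Fill all remaining leaves with dummies. As dummies lose to all other candidates, each agenda is played out as written, and the entries of $J$ challenge the winner of $U$ in order. The construction takes polynomial time. The next lemma describes what this bracket computes.

\begin{lemma}\label{machine}
Fix an outcome for every possible match. Suppose that dummies lose to non-dummies, and that among non-dummies:
\begin{enumerate}
\item[(a)] every match involving a member of $X$ goes to the candidate higher in $\tau$;
\item[(b)] members of $Y$ eliminate members of $Z$;
\item[(c)] members of $A$ eliminate members of $Y$.
\end{enumerate}
Say that $o$ \emph{succeeds} if $t_o$ would eliminate $f_o$. Then the first non-dummy opponent of $p$ is $z^*$ if every clause has an occurrence that succeeds, and is $x^*$ otherwise.
\end{lemma}

\begin{proof}
Say that an incumbent is in \emph{state} $0$ if it belongs to $Y\cup Z$, and in state $h$ if it belongs to $X_h$. After a challenge by a member of $Y$, an incumbent in $X$ is still in place. If the state was $0$, the incumbent is afterwards in $Y$, by (b). Each $H_j$ begins with a member of $Y$, so starting it without an incumbent has the same effect as starting it in state $0$.

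\emph{The agenda $F_h$.} From state $0$, the incumbent after $y$ is in $Y$. It eliminates $z_h$ and loses to $x_h$. An incumbent in a state $s$ with $1\le s\le h$ survives $y$ and loses to $z_h$, which then eliminates $x_h$. An incumbent in a state $s>h$ survives all three challenges. Thus
\[
F_h:\qquad 0\mapsto h,\qquad s\mapsto0\ \ (1\le s\le h),\qquad s\mapsto s\ \ (s>h).
\]
Consequently $F_hF_h$ sends the states $1,\dots,h$ to $h$ and fixes all others.

\emph{The agenda $G_o$.} An incumbent in state $2$ or $3$ survives $Q_o$, since $b_o\in Z_1$. From state $0$, candidate $a_o$ takes over by (c) and meets $b_o$. The challenger $x_1$ would eliminate $a_o$ and lose to $b_o$. So $Q_o$ sends $0$ to $1$ if $a_o$ eliminates $b_o$, and to $0$ otherwise. For negative $o$, the following $F_1$ exchanges these two results. Finally $F_2F_2$ turns $1$ into $2$. Hence $G_o$ fixes the states $2$ and $3$, and it sends $0$ to $2$ if $o$ succeeds and to $0$ otherwise.

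\emph{The agenda $H_j$.} Starting from $0$, the state after $G_{o_1}G_{o_2}G_{o_3}$ is $2$ if one of the three occurrences succeeds, and $0$ otherwise. Starting from $3$, it is $3$. Next, $F_2F_3F_3$ acts by $2\mapsto0$, $0\mapsto3$, and $3\mapsto3$. After the last entry $y$, the incumbent is therefore in $Y$ if $H_j$ started from $0$ and an occurrence of clause $j$ succeeds. In the other cases considered it is in $X_3$.

Members of $X_3$ eliminate members of $Y$. So, for either placement of the agendas, the winner of $U$ is in $Y$ if every clause has an occurrence that succeeds, and is in $X_3$ otherwise.

\emph{The agenda $J$.} In the first case, $F_3$ produces an incumbent in $X_3$. It survives $y$ and loses to $z^*$, which eliminates $x^*$. In the second case, $F_3$ produces state $0$. The incumbent after $y$ is then in $Y$, eliminates $z^*$, and loses to $x^*$.\qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{main}, continued.}
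Call $\mu$ \emph{regular} if it ranks all of $Y$ above all of $Z$, and all of $A\cup\{p\}\cup Y\cup Z$ above all of $X$. By~\eqref{match}, a regular vote gives outcomes that satisfy the hypotheses of Lemma~\ref{machine}. (A match within $X$ goes to the left candidate, which is also higher in $\tau$.) Moreover $b_o\succ_\tau a_o$, so $o$ succeeds exactly when $\mu$ supports it.

Suppose that $\varphi$ is satisfiable. Let $\mu$ list $p$, then $Y$ from left to right, then $q$, and then $A\cup B$ in the ordering that Lemma~\ref{assign} gives for a satisfying assignment. It continues with the rest of $Z\cup E$ from left to right, and ends with $X$ from right to left. This vote is single-peaked and regular. By Lemma~\ref{machine}, the non-dummy opponents of $p$ are $z^*$ and $q$. Both voters prefer $p$ to each of them, so $p$ wins.

Conversely, suppose that $p$ wins under a single-peaked vote $\mu$. We first show that $\mu$ is regular. Since $p$ eliminates $q$ and $q\succ_\tau p$, we have $p\succ_\mu q$. By~\eqref{mono}, $\mu$ ranks $Y$ above $Z$.

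Now consider the entries $(y,z^*,x^*)$ that precede $p$ in $J$. Members of $Y$ eliminate members of $Z$, so the incumbent after $y$ belongs to $X\cup A\cup Y$. If it survived $z^*$, then its match with $x^*$ would be won by a member of $X$, who would eliminate $p$. So $z^*$ takes over. It must also eliminate $x^*$, since $x^*$ would eliminate $p$. By~\eqref{match}, $z^*\succ_\mu x^*$. If some $x\in X$ were ranked above some $u$ with $x^*<u\le z^*$, then~\eqref{mono} would give $x^*\succ_\mu z^*$. Hence $\mu$ is regular.

Lemma~\ref{machine} now shows that $\mu$ supports an occurrence in every clause. By Lemma~\ref{assign}, $\varphi$ is satisfiable.\qed
\end{proof}

The large constant $2^\ell$ is needed only to handle arbitrary shapes. For the amendment procedure we can use the agenda $H_1\cdots H_rJ$ without dummies, so that $m\le49r+8$. Under the Exponential Time Hypothesis, 3-SAT cannot be solved in time $2^{o(r)}$~\cite{ipz}. Under that hypothesis, then, this case of Theorem~\ref{main} cannot be solved in time $2^{o(m)}$. Trying all $2^{m-1}$ single-peaked votes is thus optimal up to a constant factor in the exponent.

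\subsection{Nearly Single-Peaked Electorates}
A maverick can take the place of the priority order.

\begin{theorem}\label{maverick}
Fix $k\ge1$ and a polynomial-time constructible family of shapes. In $k$-maverick electorates with \textbf{complete votes}, single-voter manipulation of the cup rule on these shapes is NP-complete in all three models. This holds even with $2k+1$ voters in total, so that no match is tied.
\end{theorem}

\begin{proof}
In the construction for Theorem~\ref{main}, add a non-manipulator who votes $\tau$. Also add $k-1$ pairs of votes, each consisting of a single-peaked vote with peak $p$ and its reverse. These pairs do not affect any margin. Neither $\tau$ nor the reversed votes are single-peaked, so there are already $k$ mavericks and the manipulator must cast a single-peaked vote $\mu$. For $u<v$, candidate $v$ beats $u$ exactly when $\tau$ and $\mu$ both prefer $v$. This is~\eqref{match}, and the rest of the proof is unchanged.\qed
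\end{proof}

\section{Manipulation with Top-Truncated Votes}
Without a priority order or a maverick, complete single-peaked votes do not protect a cup from unweighted manipulators. We prove this next, and show that top-truncated votes do protect it. To specify the non-manipulators we use a cancellation argument in the style of McGarvey~\cite{mcgarvey}. Peters and Lackner~\cite{pl} give an analogue for votes that are single-peaked on a circle.

\begin{lemma}\label{realize}
Fix an axis, and let $D$ be an integer function on pairs of candidates with $D(x,y)=-D(y,x)$. In time polynomial in $m$ and $\max|D|$, one can construct unweighted top-truncated single-peaked votes with margins $D$.
\end{lemma}

\begin{proof}
Number the candidates along the axis. Let $R_{i,j}$ be the margin function that, for $x<y$, equals $1$ on $(x,y)$ if $i\le x<y\le j$ and equals $0$ otherwise. For $i<j$, take the vote $(i,i+1,\dots,j)$ and one vote $(x)$ for every $x$ outside this interval. Their margins are $R_{i,j}$. Reversing the first vote gives $-R_{i,j}$. Finally,
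\[
R_{i,j}-R_{i+1,j}-R_{i,j-1}+R_{i+1,j-1}
\]
gives $i$ a margin of $1$ over $j$ and is zero on all other pairs. Adding copies of these functions and their negatives gives $D$.\qed
\end{proof}

\subsection{The Cup Rule}
\begin{theorem}\label{cuptrunc}
For the cup rule in single-peaked electorates:
\begin{enumerate}
\item With \textbf{complete votes}, CWCM is in P in the unique winner model, and CUCM is in P in the non-unique winner model.
\item With \textbf{top-truncated votes}, single-voter manipulation is NP-complete in all three models, for every polynomial-time constructible family of shapes.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with complete votes. A Condorcet winner wins every run, and a weak Condorcet winner wins some run. A split electorate has two weak Condorcet winners. Hence $p$ is the unique winner exactly when it is a Condorcet winner. If the manipulators can achieve this at all, they achieve it with any single-peaked votes that rank $p$ first. This settles the unique winner model.

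The same test covers the non-unique winner model, except when a successful manipulation produces a split electorate. For this case we show that two kinds of vote suffice.

\begin{lemma}\label{extreme}
Suppose that $S\cup T$ is a split electorate of complete single-peaked votes, and that $p$ wins some run. Then $p$ still wins some run if the manipulators in $\Lambda$ rank the candidates from left to right and the other manipulators rank them from right to left.
\end{lemma}

\begin{proof}
For $x<y$, let $N(x,y)$ be the set of voters who originally have $x\succ y$. Call this pair \emph{aligned} if $N(x,y)\subseteq\Lambda$ or $N(x,y)\supseteq\Lambda$. The first inclusion holds if $y\le c$, and the second holds if $x\ge c$. In particular, every pair containing $c$ is aligned. Let $I$ be a maximal interval containing $c$ such that every pair with a member in $I$ is aligned.

We claim that every member of $I$ beats every non-member. Suppose that some $x$ to the left of $I$ weakly beats some $y\in I$, and let $x_0$ be the candidate immediately to the left of $I$. By~\eqref{mono}, $N(x_0,y)$ contains $N(x,y)$, so it has at least half of the weight. The pair $(x_0,y)$ is aligned and $\Lambda$ has exactly half of the weight, so $N(x_0,y)\supseteq\Lambda$. By~\eqref{mono} again, $N(x_0,y')\supseteq\Lambda$ for every $y'$ to the right of $I$. All other pairs containing $x_0$ are aligned, as they meet $I$ or lie to the left of $c$. This contradicts the maximality of $I$. The case of a candidate to the right of $I$ is symmetric.

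Thus, in the given run, every subtree containing a member of $I$ is won by a member of $I$. The change of votes replaces $N(x,y)$ by $(N(x,y)\cap S)\cup(\Lambda\cap T)$. For an aligned pair, this set lies between $N(x,y)$ and $\Lambda$ under inclusion. So the new margin lies between the old margin and zero, and a member of the pair that weakly beat the other still does.

Keep the labels of all nodes whose subtrees meet $I$, and play out the other subtrees in any valid way. Each retained winner faces either its old opponent from $I$ or a candidate outside $I$, and it weakly beats both. We obtain a run won by $p$.\qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{cuptrunc}, continued.}
For CUCM, test the profile in which the manipulators rank $p$ first. Also test the $|T|+1$ ways to divide them between the two votes of Lemma~\ref{extreme}. This proves the first part.

For the second part, use the axis and bracket of Theorem~\ref{main}. Fix a regular single-peaked vote $\mu_0$ with peak $p$. For each pair $\{u,v\}$ not of the form $\{a_o,b_o\}$, set $D_S(u,v)=2$ if $u$ eliminates $v$ under~\eqref{match} with $\mu=\mu_0$. In the non-unique winner model, set $D_S(t_o,f_o)=-1$ for all $o$. In the other two models, set $D_S(t_o,f_o)=0$. In the priority model, break ties by a new order that puts each $f_o$ above $t_o$. Obtain $S$ from Lemma~\ref{realize}.

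One manipulator can neither reverse nor tie a margin of $2$. So the hypotheses of Lemma~\ref{machine} hold for the original order $\tau$, and $p$ beats $z^*$ and $q$ but loses to $x^*$. Once the ties are resolved, $p$ therefore wins exactly when every clause has an occurrence that succeeds.

In the non-unique winner model, $o$ can succeed exactly when the manipulator supports it. In the other two models, $o$ is certain to succeed exactly when she supports it. Ties for different occurrences are resolved independently in the two models without a priority order. In each model, then, her vote is successful exactly when it supports an occurrence in every clause. By Lemma~\ref{assign}, this requires $\varphi$ to be satisfiable. If $\varphi$ is satisfiable, the vote used in the proof of Theorem~\ref{main} works.\qed
\end{proof}

\subsection{Schulze's Rule}
The same encoding applies to Schulze's rule, which has no bracket and treats all candidates alike.

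\begin{theorem}\label{schulze}
For Schulze's rule, defined by margins, in the non-unique winner model:
\begin{enumerate}
\item CWCM is in P for \textbf{unrestricted top-truncated votes} and for \textbf{complete single-peaked votes}.
\item Single-voter manipulation is NP-complete for \textbf{top-truncated single-peaked votes}.
\end{enumerate}
\end{theorem}

\begin{proof}
For unrestricted complete votes, CWCM is in P, and a coalition that can succeed can do so with identical votes~\cite{gknw,mk}. Replacing every top-truncated vote by two completions of the same weight, which order the unranked candidates oppositely, doubles all margins. Apply this to $S$, and duplicate every manipulator. A successful manipulation of the original instance gives one of the new instance with complete votes. Conversely, a complete vote that succeeds when cast by all manipulators of the new instance also succeeds in the original one.

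For complete single-peaked votes, every non-empty subset of the candidates has a weak Condorcet winner, so the relation ``beats'' has no cycle. If $y$ beats $x$, it follows that $P(x,y)\le0<P(y,x)$. If $x$ is a weak Condorcet winner, then $P(y,x)\le0\le P(x,y)$ for all $y\neq x$. So the winners are exactly the weak Condorcet winners, and ranking $p$ first is optimal.

For the second part, use the candidates $A\cup\{p\}\cup B$, ordered as for Lemma~\ref{assign}. For each occurrence $o$, set
\[
D_S(p,t_o)=10,\qquad D_S(t_o,f_o)=4,\qquad D_S(f_o,p)=6 .
\]
Join the three candidates $f_o$ of each clause in a directed cycle with margins $10$. All other pairs have margin $0$. Obtain $S$ from Lemma~\ref{realize}.

Suppose that $\varphi$ is satisfiable. The manipulator lists $p$, followed by the ordering from Lemma~\ref{assign} for a satisfying assignment. Every margin over $p$ is then at most $5$, so $P(x,p)\le5$ for all $x\ne p$. Also $P(p,t_o)\ge11$ for all $o$. Every clause has a supported occurrence $o$, for which the margin of $t_o$ over $f_o$ is $5$. Following $p,t_o,f_o$ and then the cycle, $p$ reaches all three members of that clause's cycle with strength $5$. Hence $p$ wins.

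Conversely, suppose that the manipulator supports no occurrence of some clause. Then no candidate outside that clause's cycle has a margin above $4$ over a member of the cycle. For such a member $f_o$ we get $P(p,f_o)\le4<5\le P(f_o,p)$, and $p$ loses. So a successful vote supports an occurrence in every clause, and $\varphi$ is satisfiable by Lemma~\ref{assign}.\qed
\end{proof}

\section{Which Priority Orders Give Protection?}
The priority order in Theorem~\ref{main} has one valley. We show that this valley is needed, and that against weighted coalitions any valley is enough.

\begin{theorem}\label{dichotomy}
Consider the cup rule in the priority model, in single-peaked electorates with \textbf{complete votes}.
\begin{enumerate}
\item On instances in which $\tau$ is single-peaked, CWCM is in P.
\item Fix a candidate set, an axis, an order $\tau$ that is not single-peaked, and a shape with one leaf per candidate. For some bracket of this shape and some preferred candidate, CWCM is NP-complete.
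\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\tau$ is single-peaked. Double all weights and add the vote $\tau$ with weight $1$. This preserves the outcome of every match and gives a single-peaked electorate of odd total weight. Its Condorcet winner wins the cup, so ranking $p$ first is optimal.

Otherwise let $a$ be a valley of $\tau$, and name its two neighbours so that $p\succ_\tau b\succ_\tau a$. Place $a$ and $b$ on sibling leaves and the other candidates arbitrarily. Use the weights and votes of Theorem~\ref{three}. Since $\{p,a,b\}$ is an interval, these votes extend to complete single-peaked votes that rank all other candidates lower. Each of $p,a,b$ then beats every candidate outside this interval, however the manipulators vote. A tie between $a$ and $b$ goes to $b$, and a tie between $b$ and $p$ goes to $p$. So $p$ wins exactly when $b$ weakly beats $a$ and $p$ weakly beats $b$. As in Theorem~\ref{three}, this is achievable exactly when there is a partition.\qed
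\end{proof}

\section{Conclusion and Future Work}
Single-peakedness links comparisons that an unrestricted voter could make independently. We have shown that these links suffice to encode satisfiability in a single ballot. As a result, manipulation by one unweighted voter becomes NP-complete for cups with a priority order or a maverick, and for Schulze's rule with top-truncated votes. All of these problems are in P for unrestricted votes.

Several questions remain. Our single-voter result for complete single-peaked votes uses a bracket and a priority order. Does a commonly used anonymous and neutral rule behave in the same way? It would also be interesting to know whether Theorem~\ref{schulze} holds when only a constant number of votes are truncated. Finally, our results concern the worst case, and we have not studied how often hard instances arise when the bracket or the priority order is random.

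\begin{thebibliography}{99}
\bibitem{btt} Bartholdi, J., Tovey, C., Trick, M.: The computational difficulty of manipulating an election. Social Choice and Welfare 6(3) (1989)
\bibitem{black} Black, D.: On the rationale of group decision-making. Journal of Political Economy 56(1) (1948)
\bibitem{brandt} Brandt, F., Brill, M., Hemaspaandra, E., Hemaspaandra, L.: Bypassing combinatorial protections: Polynomial-time algorithms for single-peaked electorates. JAIR 53 (2015)
\bibitem{bcnw} Bredereck, R., Chen, J., Niedermeier, R., Walsh, T.: Parliamentary voting procedures: Agenda control, manipulation, and uncertainty. In: IJCAI (2015). arXiv:1509.02424
\bibitem{csl} Conitzer, V., Sandholm, T., Lang, J.: When are elections with few candidates hard to manipulate? Journal of the ACM 54(3) (2007)
\bibitem{nearly} Faliszewski, P., Hemaspaandra, E., Hemaspaandra, L.: The complexity of manipulative attacks in nearly single-peaked electorates. Artificial Intelligence 207 (2014)
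\bibitem{shield} Faliszewski, P., Hemaspaandra, E., Hemaspaandra, L., Rothe, J.: The shield that never was: Societies with single-peaked preferences are more open to manipulation and control. Information and Computation 209(2) (2011)
\bibitem{fh} Fitzsimmons, Z., Hemaspaandra, E.: Modeling single-peakedness for votes with ties. arXiv:1604.08191 (2016)
\bibitem{gj} Garey, M., Johnson, D.: Computers and Intractability. Freeman (1979)
\bibitem{gknw} Gaspers, S., Kalinowski, T., Narodytska, N., Walsh, T.: Coalitional manipulation for Schulze's rule. In: AAMAS (2013)
\bibitem{iil} Iglesias, J., Ince, N., Loh, P.-S.: Computing with voting trees. SIAM Journal on Discrete Mathematics 28(2) (2014)
\bibitem{ipz} Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? Journal of Computer and System Sciences 63(4) (2001)
\bibitem{mnw} Mattei, N., Narodytska, N., Walsh, T.: How hard is it to control an election by breaking ties? arXiv:1304.6174 (2013)
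\bibitem{mcgarvey} McGarvey, D.: A theorem on the construction of voting paradoxes. Econometrica 21(4) (1953)
\bibitem{ml} Menon, V., Larson, K.: Reinstating combinatorial protections for manipulation and bribery in single-peaked and nearly single-peaked electorates. In: AAAI (2016). arXiv:1511.08141
\bibitem{mk} M\"uller, J., Kosub, S.: A note on the complexity of manipulating weighted Schulze voting. Information Processing Letters (2020). arXiv:1808.09226
\bibitem{oeh} Obraztsova, S., Elkind, E., Hazon, N.: Ties matter: Complexity of voting manipulation revisited. In: AAMAS (2011)
\bibitem{pl} Peters, D., Lackner, M.: Preferences single-peaked on a circle. JAIR 68 (2020)
\bibitem{schulze} Schulze, M.: A new monotonic, clone-independent, reversal symmetric, and Condorcet-consistent single-winner election method. Social Choice and Welfare 36(2) (2011)
\bibitem{walsh07} Walsh, T.: Uncertainty in preference elicitation and aggregation. In: AAAI (2007)
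\bibitem{walsh08} Walsh, T.: Complexity of terminating preference elicitation. In: AAMAS (2008). arXiv:0903.1137
\bibitem{yg} Yang, Y., Guo, J.: Exact algorithms for weighted and unweighted Borda manipulation problems. arXiv:1304.3145 (2013)
\end{thebibliography}

\end{document}
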